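# On fixed cost flows: a hardness proof without PCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Minimum Edge-Cost Flow Problem (MECF), one pays a fixed price for every edge that carries flow, and seeks the cheapest maximum flow. Even, Kortsarz, and Slany proved that directed MECF has no polynomial-time $2^{\log^{1-\epsilon} n}$-approximation, for any constant $\epsilon>0$, unless $NP\subseteq DTIME(n^{\mathrm{polylog}\, n})$. Their theorem holds with uniform prices and with capacities in $\{1,\mathrm{poly}(n)\}$. Its proof rests on the PCP theorem and the parallel repetition theorem.

We prove the same theorem by a direct reduction from 3SAT. The proof uses neither of these theorems, nor any low-degree testing theorem. A cheap flow visits few vertices, so one polynomial of low degree vanishes on all of them. Three counts involving this polynomial show that the flow is small whenever the formula is unsatisfiable.

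# 1 Introduction

## 1.1 The problem

In a fixed cost flow, the price of an edge does not depend on how much flow the edge carries. MECF asks for a maximum flow of least total price [GJ79, ND32]. It models networks whose links must be bought or leased before use, and it contains the Steiner Tree Problem and several of its generalizations [EKS05].

## 1.2 Previous Results

Even *et al.* [EKS05, Theorem 9.1] proved the hardness result stated in the abstract by a reduction from Max-Rep, a form of Label Cover. Chakrabarty *et al.* [CCKK11] gave a related reduction for single-pair capacitated network design. Label Cover hardness was later extended to undirected graphs [CKLN13].

These reductions are short because the gap is already present in the problem they start from. The usual source of that gap is the PCP theorem [AS98, ALM+98] followed by parallel repetition [R98]. Amireddy *et al.* [ABS+26] recently simplified the first step, which gives a constant gap. Other routes to a large gap parallelize a multi-prover protocol [BFL91, FL92], or analyze a low-degree test with small acceptance probability [RS97, AS03]. Barto and Kozik [BK22] gave a combinatorial gap theorem without PCPs, for lists of labels of constant size.

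## 1.3 Results

We give a self-contained proof of the hardness theorem of [EKS05], with the same ratio, assumption, prices, and capacities (Theorem 5.1). As in [EKS05], the hard networks are directed. The algorithmic results of that paper are not treated here. Beyond elementary algebra, we use only the NP-completeness of 3SAT, Bertrand's postulate, and the Schwartz–Zippel bound.

Most of the ingredients have earlier sources.

- The layers of the network follow [EKS05].
- The formula is encoded by multilinear extensions [BFL91] and by the standard certificate for vanishing on a cube [A99, BS08]. Hair and Sahai [HS26, Section 2] use a similar encoding, with tables of restricted polynomials, in a direct reduction to lattice problems.
- The closest work to our analysis is that of Arora and Sudan [AS03] and of Harsha *et al.* [HKSS23] on low-degree testing. Both interpolate a polynomial through a table of values. Harsha *et al.* then use Newton iteration to join its roots along lines through one point. Lemma 3.3 below is that idea.
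- Interpolating in all the variables at once, and passing to derivatives, is familiar from the Kakeya and joints problems [D09, GK10].

The simplification comes from two observations. First, the analyses in [AS03, HKSS23] work in constant dimension and then bootstrap to higher dimensions. A quasi-polynomial reduction can afford a field so large that one interpolation in the full dimension suffices. Second, there is no need to decode a labeling from the flow, since the interpolating polynomial bounds the flow directly. Thus low-degree testing, gap amplification, and the rounding of flows to labelings are all replaced by one counting argument (Lemma 5.3).

**Organization.** In Section 2, the problems are defined. In Section 3, two lemmas on polynomials are proved. In Section 4, a formula is encoded by an identity. In Section 5, the reduction is presented and analyzed.

# 2 Problem definitions

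The value of a flow $f$ is denoted by $|f|$. The *price* of $f$ is the sum of the prices of the edges on which $f$ is positive. Flows may be fractional. Logarithms are to base 2.

**The Minimum Edge-Cost Flow Problem (MECF).**

**Instance:** A directed graph on $n$ vertices with edge capacities and edge prices, a source $s$, and a sink $t$.

**Goal:** Find a maximum $st$-flow of minimum price.

We reduce from the following NP-complete problem [GJ79].

**The 3-Satisfiability Problem (3SAT).**

**Instance:** A CNF formula $\varphi$ in which each clause has three literals, on three distinct variables.

**Question:** Is $\varphi$ satisfiable?

# 3 Preliminaries

Let $\mathbb F$ be the field of prime order $q$, and let $\mathbb K$ be a field containing $\mathbb F$. Degree means total degree unless stated otherwise.

**Fact 3.1** [S80, Z79] *A nonzero polynomial in $\mathbb K[x_1,\dots,x_k]$ of degree at most $D$ has at most $Dq^{k-1}$ zeros in $\mathbb F^k$. In particular, if $D<q$, it does not vanish on all of $\mathbb F^k$.*

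## 3.1 The cube lemma

**Lemma 3.2** *If $W\in\mathbb F[x_1,\dots,x_k]$ has degree at most $d$ and vanishes on $\{0,1\}^k$, then $W=\sum_i (x_i^2-x_i)h_i$ for some polynomials $h_i$ of degree at most $d$.*

**Proof:** Divide by $x_1^2-x_1,\dots,x_k^2-x_k$ in turn. No division raises the degree. The final remainder is multilinear and vanishes on $\{0,1\}^k$, so it is zero. ∎

## 3.2 The lifting lemma

The next lemma says that, at a simple root of $R$, all low-degree solutions of $R=0$ along planes come from one polynomial.

**Lemma 3.3** *Let $R\in\mathbb K[x_1,\dots,x_k,y]$ satisfy $R(z,a)=0$ and $\frac{\partial R}{\partial y}(z,a)\ne0$, and let $d\geq 0$ be an integer. There is a polynomial $G\in\mathbb K[x_1,\dots,x_k]$ of degree at most $d$ with the following property. Let $\pi:\mathbb K^2\to\mathbb K^k$ be affine with $\pi(0)=z$, and let $g$ be a bivariate polynomial of degree at most $d$ with $g(0)=a$. If $R(\pi,g)$ is the zero polynomial, then $g=G\circ\pi$.*

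**Proof:** Translate so that $z=0$. Write
$$R(x,y)-R(x,y')=(y-y')\,U(x,y,y'),$$
where $U$ is a polynomial. Then $\kappa=U(0,a,a)=\frac{\partial R}{\partial y}(0,a)$ is nonzero. Define $G_0=a$ and $G_{j+1}=G_j-R(x,G_j)/\kappa$, so that
$$R(x,G_{j+1})=R(x,G_j)\cdot\bigl(1-U(x,G_{j+1},G_j)/\kappa\bigr).$$
By induction, $G_j(0)=a$ and $R(x,G_j)$ has no monomials of degree at most $j$. Indeed, if this holds for $j$, then $G_{j+1}(0)=a$, so the last factor has constant term zero.

Obtain $G$ from $G_d$ by deleting the monomials of degree greater than $d$. Then $R(x,G)$ still has no monomials of degree at most $d$. Given $\pi$ and $g$ as in the statement, $\pi$ is linear, so the same is true of
$$R(\pi,G\circ\pi)=(G\circ\pi-g)\cdot U(\pi,G\circ\pi,g).$$
The last factor has constant term $\kappa\neq0$. Hence $G\circ\pi-g$ has no monomials of degree at most $d$. Its degree is at most $d$, so it is zero. ∎

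# 4 Encoding a formula

**Notation.** Fix $m\ge2$ such that $\varphi$ has at most $2^m$ variables and at most $2^m$ clauses. Let $d=5m$. Let $r>2d^2$ be an integer, which will determine the gap. By Bertrand's postulate, we may choose the prime $q$ so that
$$r^{4m+3}\le q\le 2r^{4m+3}.$$
A *site* is a vector $x=(u,v)\in\mathbb F^m\times\mathbb F^m$. There are $M=q^{2m}$ sites. A *value* is a vector $y=(\alpha,\beta,\eta_1,\dots,\eta_{2m})\in\mathbb F^{2m+2}$. A *point* is a pair $(x,y)$ of a site and a value.

A *tuple* is a list of $2m+2$ polynomials in $\mathbb F[x]$, and its degree is the largest degree of an entry. A tuple, or a function from sites to values, is *split* if its first entry depends only on $u$ and its second entry depends only on $v$.

## 4.1 An identity

Give the variables distinct names in $\{0,1\}^m$, and do the same for the clauses. Say that the $j$th literal of clause $C$ is true when the variable $u_{C,j}$ equals the bit $b_{C,j}$.

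Let $\delta_{C,j}(x)$ be the multilinear polynomial that is $1$ at $(u_{C,j},C)$ and $0$ elsewhere on $\{0,1\}^{2m}$. Let $\lambda_1,\lambda_2,\lambda_3$ be the quadratic Lagrange polynomials for the nodes $1,2,3$. Thus $\lambda_j$ is $1$ at $j$ and $0$ at the other two nodes, and $\lambda_1+\lambda_2+\lambda_3=1$. Define
$$\Theta(x,y)=\sum_{C,j}\delta_{C,j}(x)\,\lambda_j(\beta)\,(\alpha-b_{C,j})\;-\;\sum_{i=1}^{2m}(x_i^2-x_i)\,\eta_i .$$
Here $\alpha$ stands for the truth value of a variable, and $\beta$ for the position of a true literal in a clause.

**Claim 4.1** *If $\varphi$ is satisfiable, then some split tuple $G$ of degree at most $d$ satisfies the polynomial identity $\Theta(x,G(x))=0$. If $\varphi$ is unsatisfiable, then no split tuple satisfies it.*

**Proof:** Consider a split tuple $G=(A(u),B(v),h_1,\dots,h_{2m})$. The sites $(u_{C,j},C)$ are distinct. At such a site, the first sum in $\Theta(x,G(x))$ equals
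$$\lambda_j(B(C))\cdot\bigl(A(u_{C,j})-b_{C,j}\bigr),\tag{1}$$
and elsewhere on $\{0,1\}^{2m}$ it is zero. The second sum is zero on all of $\{0,1\}^{2m}$.

Given a satisfying assignment, choose a multilinear $A$ that extends it. Choose a multilinear $B$ such that $B(C)$ is the position of a true literal of $C$, for every clause $C$. Every expression (1) is then zero. So the first sum vanishes on the cube, and its degree is at most $2m+2m+m=d$. Lemma 3.2 supplies the $h_i$.

Conversely, if the identity holds, then every expression (1) is zero. Since the $\lambda_j$ sum to $1$, each clause $C$ has a $j$ with $\lambda_j(B(C))\ne0$, and hence with $A(u_{C,j})=b_{C,j}$. Setting the variable $u$ to $1$ exactly when $A(u)=1$ satisfies $\varphi$. ∎

## 4.2 Rectangles and sheets

A *rectangle* is a set of sites $Q=\ell\times\ell'$, where $\ell$ and $\ell'$ are affine lines in $\mathbb F^m$. It is an affine plane with $q^2$ sites. Every site lies in exactly
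$$\Delta=\left(\frac{q^m-1}{q-1}\right)^2\ge q^2$$
rectangles. Let $T=M\Delta$. The number of rectangles is $T/q^2$.

**Definition 4.2** *A* sheet *over a rectangle $Q$ is a split function $\sigma:Q\to\mathbb F^{2m+2}$ such that:*

1. *Each entry of $\sigma$ is a polynomial of degree at most $d$ in affine coordinates on $Q$.*
2. *$\Theta(x,\sigma(x))=0$ for every $x\in Q$.*

*The points* on *$\sigma$ are the $q^2$ points $(x,\sigma(x))$.*

**Claim 4.3** *Suppose that $\varphi$ is unsatisfiable. Let $G$ be any tuple of degree at most $d$, and let $z$ be a site. Then the restriction $G|_Q$ is a sheet for at most $8d\Delta/q$ of the rectangles $Q$ that contain $z$.*

**Proof:** Write $z=(u_0,v_0)$ and $G=(A,B,h_1,\dots,h_{2m})$. The tuple
$$G'=(A(u,v_0),B(u_0,v),h_1,\dots,h_{2m})$$
is split. By Claim 4.1, the polynomial $W=\Theta(x,G'(x))$ is nonzero. Its degree is at most $2m+3d\le4d$.

If $z\in Q$ and $G|_Q$ is a sheet, then $G|_Q$ is split. Hence $G'=G$ on $Q$, and $W$ vanishes on $Q$. The rectangle $Q$ contains $(q-1)^2$ sites with $u\ne u_0$ and $v\ne v_0$, and no other rectangle through $z$ contains any of them. By Fact 3.1, the number of such rectangles is at most $4dq^{2m-1}/(q-1)^2$. This is at most $8d\Delta/q$, because $q^{2m}\le2(q^m-1)^2$. ∎

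# 5 A hardness result for MECF

**Theorem 5.1** *For every constant $\epsilon>0$, directed MECF has no polynomial-time $2^{\log^{1-\epsilon}n}$-approximation algorithm unless $NP\subseteq DTIME(n^{\mathrm{polylog}\,n})$. This holds even if every price is $1$ and every capacity is either $1$ or a single integer $\Delta\le n$.*

## 5.1 The reduction

The network $N$ has a source $s$, a sink $t$, and a vertex for every site, every point, and every sheet. Its edges are as follows.

| Edge | Present for | Capacity | Price |
|---|---|---|---|
| $s\to x$ | every site $x$ | $\Delta$ | $1$ |
| $x\to(x,y)$ | every point $(x,y)$ | $\Delta$ | $\Delta$ |
| $(x,y)\to\sigma$ | every sheet $\sigma$ and point $(x,y)$ on it | $1$ | $1$ |
| $\sigma\to t$ | every sheet $\sigma$ | $\Delta$ | $q^2$ |

We refer to the edges from points to sheets as *middle edges*. The edges leaving $s$ have total capacity $T$.

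**Lemma 5.2** *If $\varphi$ is satisfiable, then $N$ has a maximum flow of value $T$ and price at most $4T$.*

**Proof:** Take $G$ from Claim 4.1. Its restriction to every rectangle is a sheet. For every rectangle $Q$ and site $x\in Q$, send one unit along
$$s\to x\to(x,G(x))\to G|_Q\to t .$$
The edges used in the four layers carry $\Delta$, $\Delta$, $1$, and $q^2\le\Delta$ units each, respectively. So the flow is feasible, and it saturates the edges leaving $s$. Its price is $M+M\Delta+T+(T/q^2)\,q^2\le4T$. ∎

## 5.2 Cheap flows are small

**Lemma 5.3** *If $\varphi$ is unsatisfiable, then every flow $f$ in $N$ of price at most $rT$ satisfies $|f|\le 2d^2T/r<T$.*

**Proof:** Call a point or a sheet *active* if positive flow passes through it. The price bound implies that there are at most $rT/\Delta=rM$ active points and at most $rT/q^2$ active sheets.

**Interpolation.** Let $\mathbb K$ be the field of order $q^{2m+2}$. Fix a basis of $\mathbb K$ over $\mathbb F$, and use it to regard a value $y$ as a single element of $\mathbb K$. This identifies tuples with polynomials in $\mathbb K[x]$. The identification preserves degrees and commutes with restriction to rectangles.

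Consider the polynomials in $\mathbb K[x_1,\dots,x_{2m},y]$ that have degree at most $q/r^2$ in each variable. They form a space of dimension greater than
$$(q/r^2)^{2m+1}=M\cdot q/r^{4m+2}\ge rM .$$
Vanishing at a point is one linear condition. So some nonzero $P$ in this space vanishes at every active point. Its degree is at most $D=dq/r^2$, and $dD<q$.

Let $P_j=\partial^jP/\partial y^j$, with $P_0=P$. The *order* $\mu(w)$ of a point $w$ is the least $j$ with $P_j(w)\ne0$, or $\infty$ if there is none. Active points have order at least $1$. The order $\mu(\sigma)$ of a sheet is the least order of a point on it. For every sheet $\sigma$ and every $j$, the expression $P_j(x,\sigma(x))$ is a polynomial of degree at most $dD$ in the two coordinates of the rectangle.

The value $|f|$ is the total flow on the middle edges. A middle edge $w\to\sigma$ with positive flow has both endpoints active, and it satisfies $\mu(\sigma)\le\mu(w)$. It therefore falls into at least one of three cases.

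**Case 1: $\mu(w)=\infty$.** Let $z$ be the site of $w$. The univariate polynomial $P(z,y)$ is zero. Otherwise, since its degree is less than the characteristic $q$, one of the $P_j(z,y)$ would be a nonzero constant.

Fix a power of $y$ whose coefficient in $P$ is a nonzero polynomial in $x$. This coefficient vanishes at $z$. By Fact 3.1, there are at most $DM/q=dM/r^2$ such sites $z$. At most $\Delta$ units enter each site. Hence these edges carry at most $dT/r^2$ units in total.

**Case 2: $\mu(\sigma)<\mu(w)$.** Fix an active sheet $\sigma$ of finite order $j$. The polynomial $P_j(x,\sigma(x))$ is nonzero, and it vanishes at the site of every point on $\sigma$ whose order exceeds $j$. By Fact 3.1, there are at most $dDq$ such points. Middle edges have capacity $1$. Hence these edges carry at most
$$\frac{rT}{q^2}\cdot dDq=\frac{d^2T}{r}$$
units in total.

**Case 3: $\mu(\sigma)=\mu(w)<\infty$.** Fix an active point $w=(z,a)$ of finite order $j\ge1$, and let $R=P_{j-1}$. Then $R(w)=0$ and $\frac{\partial R}{\partial y}(w)\ne0$. Let $G$ be the polynomial given by Lemma 3.3. It is chosen once for the point $w$.

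Let $\sigma$ be any sheet of order $j$ through $w$. Let $Q$ be its rectangle, with affine coordinates centered at $z$. Every point on $\sigma$ has order at least $j$, so $R(x,\sigma(x))$ vanishes on all of $Q$. Since $dD<q$, it is the zero polynomial. Lemma 3.3 now gives $\sigma=G|_Q$.

By Claim 4.3, there are at most $8d\Delta/q$ such sheets for each $w$. Since $q\ge r^3$, these edges carry at most
$$rM\cdot\frac{8d\Delta}{q}\le\frac{8dT}{r^2}$$
units in total.

Adding the three bounds gives
$$|f|\le\left(\frac{9d}{r^2}+\frac{d^2}{r}\right)T\le\frac{2d^2}{r}\,T,$$
and the lemma follows because $r>2d^2$. ∎

## 5.3 Proof of Theorem 5.1

**Proof:** Replace each edge of price $p$ by a directed path of $p$ edges, each with price $1$ and with the original capacity. This preserves the values and prices of flows. The resulting network has unit prices and capacities in $\{1,\Delta\}$. Let $n$ be its number of vertices. It contains a path with $\Delta$ edges, so $\Delta\le n$.

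A sheet is specified by a rectangle and at most $(2m+2)(d+1)^2$ coefficients. There are $q^{O(m)}$ sites, points, and rectangles, and all original prices are $q^{O(m)}$. Therefore
$$n\le q^{O(m^3)}=2^{O(m^4\log r)}.$$
The prime $q$ and the network can be found deterministically, by exhaustive enumeration, in time $2^{O(m^4\log r)}$.

We may assume that $\epsilon<1$. Fix an integer $k>4/\epsilon$, and set $r=2^{m^k}$. Then $\log n=O(m^{k+4})$. Since $(k+4)(1-\epsilon)<k$, we have $\log^{1-\epsilon}n=o(m^k)$. So for all sufficiently large $m$,
$$r>2d^2\qquad\text{and}\qquad 4\cdot2^{\log^{1-\epsilon}n}\le r .$$
Choose such an $m$ with $m=O(\log|\varphi|)$, large enough to name the variables and clauses.

Suppose that the approximation algorithm exists, and run it on the network. If $\varphi$ is satisfiable, then by Lemma 5.2 it returns a flow of value $T$ and price at most $rT$. If $\varphi$ is unsatisfiable, then by Lemma 5.3 no such flow exists. This decides 3SAT in deterministic time $2^{O(\log^{k+4}|\varphi|)}$, and the theorem follows. ∎
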